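\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\setlist[enumerate]{label=\textup{(\roman*)},leftmargin=2.5em}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\F}{\mathcal F}
\newcommand{\M}{\mathcal R}
\newcommand{\epsN}{\epsilon_N^\star}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\oS}{\mathsf S}
\newcommand{\oT}{\mathsf T}
\newcommand{\oD}{\mathsf D}
\newcommand{\oC}{\mathsf C}
\newcommand{\oV}{\mathsf V}
\newcommand{\oE}{\mathsf E}
\newcommand{\oc}{\mathsf c}
\newcommand{\os}{\mathsf s}

\title{Chebyshev Acceleration on Nonquadratic Objectives:\\
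The Optimal Tolerance to Hessian Variation Is of Order $\sqrt{\mu L}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study gradient methods with prescribed coefficients that are minimax
optimal on quadratics with spectrum in $[\mu,L]$. We run them on
$\mu$-strongly convex, $L$-smooth objectives whose Hessian stays within
$\delta\le(L-\mu)/2$ of a fixed matrix, and prove that the largest
variation such a method can tolerate is of order $\sqrt{\mu L}$. For every
choice of memory and coefficients, the worst-case error grows exponentially
once $\delta>3(\sqrt{\mu L}+\mu)$. In particular, it grows exponentially on
the whole smooth strongly convex class when $L>49\mu$. Conversely, an
explicit method with constant memory has exactly the Chebyshev terminal
polynomial and converges at an accelerated rate for
$\delta\le c\sqrt{\mu L}$. The realizations that are best to first order do
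much worse: the sine--Jacobi and Balanced methods, like the classical
Chebyshev iteration, diverge on one function of four variables as soon as
$\delta>25\mu$.

The lower bound eliminates the multipliers of the interpolation inequalities
one query at a time and builds a hard trajectory from the factors. The
four-dimensional function imitates a complex eigenvalue. The new method
avoids it by showing the two ends of the spectrum to the oracle at alternate
steps. All proofs are analytic.
\end{abstract}

\section{Introduction}

\subsection{The question}

Fix $0<\mu<L$ and put
\[
 \Delta=L-\mu,\quad z_0=\frac{L+\mu}{\Delta},\quad
 z(\lambda)=z_0-\frac{2\lambda}{\Delta},\quad
 \rho=\frac{\sqrt L-\sqrt\mu}{\sqrt L+\sqrt\mu},\quad
 \epsN=\frac1{T_N(z_0)}=\frac{2\rho^N}{1+\rho^{2N}},
\]
where $T_N$ is the Chebyshev polynomial. A \emph{method} $\M$ of length
$N\ge1$ is an array of real numbers $h_{ji}$, acting by
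\begin{equation}\label{eq:method}
 x_j=x_0-\sum_{i<j}h_{ji}\nabla f(x_i)\qquad(1\le j\le N).
\end{equation}
The coefficients may have any sign and may depend on $N$ and on the function
class, but not on $f$. On a quadratic with Hessian $H$ and minimizer $x_*$,
one has $x_j-x_*=P_j(z(H))(x_0-x_*)$ for polynomials $P_j$ with
$P_j(z_0)=1$. The method is \emph{Chebyshev-exact} if $P_N=\epsN T_N$, that
is, if it is minimax optimal on quadratics with $\mu I\preceq H\preceq LI$.
This condition leaves $P_1,\dots,P_{N-1}$ free.

Pasechnyuk-Vilensky and Tak\'a\v c proposed to use this freedom against
variation of the Hessian. Their criterion, the Hessian-drift gain, is the
first derivative of the output with respect to independent perturbations of
$H$ at the $N$ steps. They constructed the sine--Jacobi recurrence
\cite{PartI} and showed that its gain is asymptotically optimal, within a
factor $1.000004$, among two-step recurrences with positive steps and
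nonnegative momentum \cite{PartII}. Their Balanced method minimizes the gain
among all Chebyshev-exact methods \cite{GV}. The motivation is the behavior
on a nonquadratic objective, and \cite[\S2.1]{PartII} points out that the
gain alone does not determine it. We address that problem directly. How far
from quadratic can the objective be before every Chebyshev-exact method
fails, and how much does the choice of realization matter?

For $0\le\delta\le\Delta/2$, let $\F_\delta$ consist of the $\mu$-strongly
convex functions with $L$-Lipschitz gradient, on Euclidean spaces of any
finite dimension, for which $x\mapsto\nabla f(x)-Hx$ is $\delta$-Lipschitz
for some symmetric $H$ with $\mu I\preceq H\preceq LI$. For $f\in C^2$ the
last condition reads $\|\nabla^2f(x)-H\|\le\delta$. The class $\F_0$
consists of the quadratics, and $\F_{\Delta/2}$ is the whole smooth strongly
convex class. The worst-case error is
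\[
 W_\delta(\M)=\sup_{f\in\F_\delta,\ x_0\ne x_*}\frac{|x_N-x_*|}{|x_0-x_*|}.
\]
By mollification, the supremum is the same over $C^\infty$ functions. A
family $(\M_N)$, with one method of each length, has \emph{tolerance}
\[
 \operatorname{tol}(\M_N)
 =\sup\{\delta\in[0,\Delta/2]:\ W_\delta(\M_N)\to0\text{ as }N\to\infty\}.
\]
We call the family \emph{rate-optimal} if $W_0(\M_N)^{1/N}\to\rho$.
Chebyshev-exact families are rate-optimal, and so is Polyak's heavy-ball
method \cite{Polyak}.

\subsection{Main results}

\begin{theorem}[Lower bound for every realization]\label{thm:lower}
Let $0\le\delta\le\Delta/2$. Every Chebyshev-exact method $\M$ of length $N$
and every rate-optimal family $(\M_N)$ satisfy
\[
 W_\delta(\M)\ge\frac12\Bigl(1+\frac{2\delta}{3\Delta}\Bigr)^N\epsN,
 \qquad
 \liminf_{N\to\infty}W_\delta(\M_N)^{1/N}
 \ge\Bigl(1+\frac{2\delta}{3\Delta}\Bigr)\rho .
\]
In particular, if $L>49\mu$, the worst-case error of every rate-optimal
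family on the smooth strongly convex class grows exponentially.
\end{theorem}

\begin{theorem}[The alternating method]\label{thm:upper}
The method $\M_N^{\rm alt}$ of Definition~\ref{def:alt} is Chebyshev-exact,
stores a bounded number of vectors, and does not depend on $\delta$. There
is an absolute constant $C$ such that, for all $N\ge1$, $0<\mu<L$ and
$0\le\delta\le\Delta/2$,
\[
 W_\delta(\M_N^{\rm alt})\le CN^2\,e^{CN\delta/\Delta}\,(\epsN)^{2/3}.
\]
\end{theorem}

A method \emph{has parity} if $P_j(-z)=(-1)^jP_j(z)$ for all $j$. This holds
for the classical Chebyshev iteration, where $P_j=T_j/T_j(z_0)$. It also
holds for all centered recurrences of \cite{PartII}, including the
sine--Jacobi recurrence, and for the Balanced method \cite[Eq.~(20)]{GV}.

\begin{theorem}[Methods with parity]\label{thm:parity}
Let $0\le\delta\le\Delta/2$. There are one function $f\in\F_\delta$ on
$\R^4$ and one point $x_0\ne x_*$ on which every Chebyshev-exact method with
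parity, of any length $N$, satisfies
\[
 \frac{|x_N-x_*|}{|x_0-x_*|}
 \ge\epsN\Bigl[T_N\Bigl(1+\frac{2\delta}{25\Delta}\Bigr)-1\Bigr].
\]
The classical Chebyshev iteration satisfies
$W_\delta\le\epsN T_N(1+2\delta/\Delta)$.
\end{theorem}

\begin{corollary}[The optimal tolerance]\label{cor:tol}
There is an absolute constant $c>0$ such that, for $L>49\mu$,
\[
 c\sqrt{\mu L}\le\operatorname{tol}(\M_N^{\rm alt})
 \le\sup_{\text{\rm rate-optimal}}\operatorname{tol}(\M_N)
 \le3\bigl(\sqrt{\mu L}+\mu\bigr).
\]
For $\delta\le c\sqrt{\mu L}$ one has
$W_\delta(\M_N^{\rm alt})\le 2CN^2\exp(-\frac54N\sqrt{\mu/L})$. The best
tolerance of a Chebyshev-exact family with parity lies in $[\mu,25\mu]$.
\end{corollary}

The drift gains of the classical, sine--Jacobi and Balanced methods differ
by constant factors close to one. On nonquadratic objectives, the choice of
realization changes the tolerance by a factor of order $\sqrt{L/\mu}$. The
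rate in Corollary~\ref{cor:tol} may be compared with the minimax rate
$1-\sqrt{\mu/L}$ of the whole class \cite{DT}.

\subsection{Structure of the argument}

\emph{Step 1: from objectives to gradient fields}
(Section~\ref{sec:fields}). An objective in $\F_\delta$ corresponds to a
nonexpansive gradient field that is close to a symmetric matrix. Prescribed
values of such a field can be interpolated under a cyclic monotonicity
condition.

\emph{Step 2: a hard trajectory for every method}
(Section~\ref{sec:lower}). A nonnegative combination of the interpolation
inequalities is a circulation on the query indices. We eliminate its nodes
in reverse order and use the factors to build a trajectory that satisfies
the combined inequality and has a large output. Separation and a direct sum
then give a trajectory that satisfies all the inequalities.

\emph{Step 3: a complex eigenvalue} (Section~\ref{sec:parity}). A gradient
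field can act as a nonsymmetric matrix on the union of two orthogonal
planes. A method with parity never leaves these planes.

\emph{Step 4: separating the ends of the spectrum}
(Section~\ref{sec:alt}). We pass the heavy-ball iterates through an
invertible filter of period two before calling the oracle. A weighted energy
estimate then gives a loss that is linear in $\delta$.

The proofs are in the appendices, in the same order.

\subsection{Related work}

Polyak's method can cycle on a smooth strongly convex function \cite{LRP}.
Goujaud, Taylor and Dieuleveut \cite{GTD} used cycles on the roots of unity
to exclude acceleration for every stationary heavy-ball tuning, and they
list the rate of the Chebyshev iteration on this class as unknown. Our
step~3 is related to their construction. The exact worst-case rate of
Polyak's tuning is determined in \cite{Two}. Van Scoy and Lessard \cite{VL}
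give a globally convergent stationary method that has the rate $\rho$ on
quadratics for $L/\mu<9+4\sqrt5$ and a slower rate for larger $L/\mu$. These
results concern stationary recurrences with short memory.
Theorem~\ref{thm:lower} allows arbitrary memory and time dependence, and its
obstruction appears already at relative variation $O(\sqrt{\mu/L})$. Random
step sizes do attain the rate $\rho$ on each fixed separable function
\cite{AP}, which is a different worst-case model.

Step~2 belongs to performance estimation \cite{DTeb,THG}. Grimmer, Jo and
Park \cite{GJP} factor the multiplier matrix into triangular factors to
prove minimax lower bounds for fixed-step methods. Our identity
\eqref{eq:factor} is that factorization. We add the estimate \eqref{eq:skew}
and combine it with the classical tridiagonal quadratic \cite{Nesterov}.

In step~4, the recovery of a gradient from a query at an extrapolated point
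also occurs in the Flat method of \cite{GV}; the alternating sign is the new
ingredient. The energy estimate is a multiplier argument in the tradition of
\cite{ZF,LRP}. The fraction $2/3$ appears in the same way for the critically
damped oscillator in continuous time \cite{MTB}.

\section{From objectives to gradient fields}\label{sec:fields}

Proofs for this section are in Appendix~\ref{app:fields}. We translate the
minimizer to $0$ and put
\[
 \nu=\frac{2\delta}{\Delta}\in[0,1],\qquad
 \sigma(x)=z_0x-\frac2\Delta\nabla f(x).
\]
Let $\mathcal S_\nu$ be the set of $1$-Lipschitz gradient fields $\sigma$
with $\sigma(0)=0$ such that $\sigma-Z$ is $\nu$-Lipschitz for some
symmetric $Z$ with $\|Z\|\le1$.

\begin{lemma}[Normal form]\label{lem:normal}
The fields $\sigma$ that arise from $\F_\delta$ are exactly those of
$\mathcal S_\nu$. For every method there are numbers $c_j,c_{ji}$,
independent of $f$, with $c_{j+1,j}=\frac\Delta2h_{j+1,j}$ and
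\begin{equation}\label{eq:normal}
 x_j=c_jx_0+\sum_{i<j}c_{ji}\,\sigma(x_i),\qquad
 P_j(z)=c_j+\sum_{i<j}c_{ji}\,zP_i(z).
\end{equation}
\end{lemma}

A set of pairs $(u,v)$ is \emph{cyclically monotone} if
$\sum_i\ip{u_i}{v_i-v_{\pi(i)}}\ge0$ for every finite list of its elements
and every permutation $\pi$ of the list. The next lemma is standard
\cite{Rock,Moreau,THG}.

\begin{lemma}[Interpolation]\label{lem:interp}
\leavevmode
\begin{enumerate}
\item Let $\mathcal X$ be a set of pairs $(x,w)$ that contains $(0,0)$, and
suppose that the pairs $(x-w,x+w)$ form a cyclically monotone set. Let $Z$
be symmetric with $\|Z\|\le1-\nu$. Then some $\sigma\in\mathcal S_\nu$
satisfies $\sigma(x)=Zx+\nu w$ for all $(x,w)\in\mathcal X$.
\item If $\nabla\psi$ is $K$-Lipschitz with $K>0$, then
\[
 \bigl|\psi(x)-\psi(x')-\tfrac12\ip{\nabla\psi(x)+\nabla\psi(x')}{x-x'}\bigr|
 \le\frac K4|x-x'|^2-\frac{|\nabla\psi(x)-\nabla\psi(x')|^2}{4K}.
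\]
\end{enumerate}
\end{lemma}

\section{A lower bound for every method}\label{sec:lower}

We bound $W_\delta$ from below by a value of the terminal polynomial outside
$[-1,1]$. The method is arbitrary in this section. Proofs are in
Appendix~\ref{app:lower}.

\subsection{Eliminating the multipliers}

Let $\mathcal I=\{*,0,\dots,N-1\}$, ordered with $*$ first. The index $*$
stands for the minimizer, and all sequences indexed by $\mathcal I$ vanish
there. A \emph{circulation} is a family $m_{ij}\ge0$, $i\ne j$, with
$\sum_jm_{ij}=\sum_jm_{ji}$ for every $i\in\mathcal I$. Its form is
\[
 \mathcal Q_m(u,v)=\sum_{i\ne j}m_{ij}\ip{u_i}{v_i-v_j}.
\]
An \emph{averaging rule} assigns to each $0\le k<N$ two probability vectors
$A_k,B_k$ on $\{i\in\mathcal I:i<k\}$. We write $A_ku=\sum_iA_k(i)u_i$, and
likewise $B_kv$.

\begin{lemma}[Elimination]\label{lem:elim}
For every circulation there are an averaging rule and numbers $D_k\ge0$ with
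\begin{equation}\label{eq:factor}
 \mathcal Q_m(u,v)=\sum_{k=0}^{N-1}D_k\ip{u_k-A_ku}{v_k-B_kv}
\end{equation}
and with the following property. For a real sequence $\xi$, define
$a_k,n_k,E_k$ by
\[
 a_k-n_k=\sqrt{D_k}\,(\xi_k-A_k\xi),\quad
 a_k+n_k=\sqrt{D_k}\,(\xi_k-B_k\xi),\quad
 E_k=\sum_{i=0}^k(a_i^2-n_i^2),
\]
and let these quantities be zero at negative indices. Then
\begin{equation}\label{eq:skew}
 E_k\ge0,\qquad |n_k|\le\tfrac12|a_{k-1}|+\tfrac32\sqrt{E_{k-2}/2}.
\end{equation}
\end{lemma}

The number $n_k$ measures the asymmetry of the circulation at $k$. The
coefficient $\frac12$ in \eqref{eq:skew} produces the constant $3$ of
Theorem~\ref{thm:lower}.

\subsection{The hard trajectory}

For $0<t\le\frac12$ put
\begin{equation}\label{eq:zt}
 \omega=\frac2{3t(1+3t)},\qquad
 z_t=\frac{1-\nu}2\Bigl(t+\frac1t\Bigr)+\nu\omega,\qquad \xi_k=P_k(z_t).
\end{equation}
We work in $\R^{N+1}$ and write $x[l]$, $0\le l\le N$, for coordinates. Let
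$J$ be symmetric tridiagonal with off-diagonal entries $\frac12$ and
diagonal $(0,\dots,0,t/2)$. Its row sums are at most one, so $Z=(1-\nu)J$
has $\|Z\|\le1-\nu$.

\begin{definition}[Trajectory of an averaging rule]\label{def:traj}
Let $x_0=(1,t,\dots,t^N)$. Define $x_k$ for $k\le N$, and $w_k,u_k,v_k$ for
$k<N$, recursively by
\begin{gather*}
 x_k=c_kx_0+\sum_{0\le i<k}c_{ki}(Zx_i+\nu w_i),\qquad
 u_k=x_k-w_k,\qquad v_k=x_k+w_k,\\
 w_k[l]=\begin{cases}\frac12(B_kv-A_ku)[l],&l\le k,\\
 \omega\,\xi_k\,t^l,&l>k.\end{cases}
\end{gather*}
\end{definition}

\begin{proposition}[Properties of the trajectory]\label{prop:traj}
For every averaging rule, $x_k[l]=\xi_kt^l$ whenever $l\ge k$. If the rule
comes from a circulation $m$ through Lemma~\ref{lem:elim}, then
$\mathcal Q_m(u,v)\ge0$.
\end{proposition}

\subsection{Growth outside the interval}

\begin{theorem}[A Bernstein--Walsh inequality for $\F_\delta$]\label{thm:growth}
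Every method of length $N$ satisfies
\begin{equation}\label{eq:growth}
 W_\delta(\M)\ge\sqrt{1-t^2}\;t^N\,|P_N(z_t)|\qquad(0<t\le\tfrac12),
\end{equation}
and consequently
\begin{equation}\label{eq:steps}
 W_\delta(\M)\ge\Bigl(\frac\Delta4+\frac\delta6\Bigr)^N
 \prod_{j=0}^{N-1}|h_{j+1,j}| .
\end{equation}
\end{theorem}

Inequality \eqref{eq:steps} is a step-size restriction for methods with
arbitrary memory. If the worst-case errors stay bounded, the geometric mean
of the coefficients of the newest gradient is asymptotically at most
$4/\Delta$ on quadratics, and at most $3/\Delta$ on the smooth strongly
convex class. The constant $3$ cannot be lowered. The triple momentum method
\cite{VFL} converges on that class, and its coefficient is $r(2+r)/\Delta$
with $r=1-\sqrt{\mu/L}$. Chebyshev exactness forces the geometric mean to
tend to $4\rho/\Delta$.

\section{Parity and a complex eigenvalue}\label{sec:parity}

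Identify $\R^4$ with $\C^2$. Let $R(a,b)=(b,a)$, and let
$X=(\C\times\{0\})\cup(\{0\}\times\C)$. The following statement is proved
in Appendix~\ref{app:parity}.

\begin{proposition}[A complex eigenvalue]\label{prop:complex}
Let $\zeta=1-\nu+\mathrm i(\sqrt2-1)\nu$. There is $\sigma\in\mathcal S_\nu$
with $\sigma(x)=\zeta Rx$ for all $x\in X$. For this field and $x_0=(1,0)$,
every method with parity produces $x_j=P_j(\zeta)R^jx_0$.
\end{proposition}

The point $\zeta$ lies at distance of order $\nu$ from an end of $[-1,1]$,
where $T_N$ grows with an exponent of order $\sqrt\nu$. The exponent in
Theorem~\ref{thm:lower} has order $\nu$. The next section shows that, for
the tolerance, the second order is the correct one.

\section{The alternating method}\label{sec:alt}

At $z=1$ the Chebyshev recurrence has a constant solution, and at $z=-1$ an
alternating one. The field of Proposition~\ref{prop:complex} couples the
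two. To prevent this, we query a multiple of $2y_j+(-1)^jy_{j-1}-y_{j-2}$ in
place of $y_j$. This combination removes the alternating solution at even
steps and the constant solution at odd steps. The weights $2$ and $-1$ make
the filter stably invertible. Proofs are in Appendix~\ref{app:alt}.

\subsection{Construction}

\begin{definition}[The alternating method]\label{def:alt}
Put $\hat x_{-1}=\hat x_0=x_0$. For $0\le j<N$, perform the following two
operations.
\begin{enumerate}
\item If $j\le1$, put $x_j=\hat x_j$ and $\hat g_j=\nabla f(x_j)$.
Otherwise put $\alpha_j=2+(-1)^j\rho-\rho^2>0$ and
\[
 x_j=\frac{2\hat x_j+(-1)^j\rho\,\hat x_{j-1}-\rho^2\hat x_{j-2}}{\alpha_j},
 \qquad
 \hat g_j=\frac{\alpha_j\nabla f(x_j)-(-1)^j\rho\,\hat g_{j-1}+\rho^2\hat g_{j-2}}2 .
\]
\item Put $\hat x_{j+1}=\hat x_j+\rho^2(\hat x_j-\hat x_{j-1})
-\dfrac{4\rho}{\Delta}\,\hat g_j$.
\end{enumerate}
The output of $\M_N^{\rm alt}$ is
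\[
 x_N=\frac1{1+\rho^{2N}}\Bigl(\hat x_N+\rho^2\hat x_{N-1}
 -(1-\rho^2)\sum_{i=0}^{N-2}\rho^{2(N-1-i)}\hat x_i\Bigr).
\]
\end{definition}

The weights of the $\hat x_i$ in every $x_j$ sum to one, so this is a method
of the form \eqref{eq:method}. The sum in the output is updated in one
register, and the queries do not depend on $N$.

On sequences, let $(\oS y)_j=y_{j-1}$ and $(\Theta y)_j=(-1)^jy_j$, and put
\[
 \oT=\tfrac12(\oS^{-1}+\oS),\qquad \oD=\tfrac12(\oS^{-1}-\oS),\qquad
 \oC=2+\Theta\oS-\oS^2 .
\]
Write $\rho=e^{-\beta}$ and $\ell_j=\alpha_j\rho^{-j}$ for $j\in\mathbb Z$,
with $\alpha_j$ given by the formula above. Then
$\ell_{j+2}=e^{2\beta}\ell_j$.

\begin{lemma}[The rescaled recurrence]\label{lem:alt}
The method $\M_N^{\rm alt}$ is Chebyshev-exact. Continue operations
\textup{(i)} and \textup{(ii)} indefinitely and put $y_j=\rho^{-j}\hat x_j$.
Then
\begin{equation}\label{eq:rescaled}
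 (\oC\oT y)_j=\ell_j\,\sigma\bigl((\oC y)_j/\ell_j\bigr)\qquad(j\ge2).
\end{equation}
Moreover $|y_j|\le6^j|x_0|$ for $j\ge0$, and the output of $\M_N^{\rm alt}$
has norm at most $2\epsN\max_{0\le j\le N}|y_j|$.
\end{lemma}

\subsection{The weighted estimate}

Let $\mathcal H_\gamma$ be the real Hilbert space of sequences
$y:\mathbb Z\to\R^d$ with $\|y\|^2=\sum_je^{-2\gamma j}|y_j|^2<\infty$.

\begin{proposition}[Weighted estimate]\label{prop:estimate}
There is an absolute constant $C_0$ with the following property. Let
$\sigma\in\mathcal S_\nu$ and $\beta/3\le\gamma\le2$, and let $(\ell_j)$ be
any positive sequence with $\ell_{j+2}=e^{2\beta}\ell_j$. For
$y\in\mathcal H_\gamma$ put
\[
 q=\oC y,\qquad g_j=\ell_j\,\sigma(q_j/\ell_j),\qquad b=g-\oC\oT y .
\]
Then $\gamma\|y\|\le\|\oD y\|$ and
\[
 \Bigl(\gamma-\frac\beta3-C_0\nu\Bigr)\|\oD y\|\le C_0\|b\| .
\]
\end{proposition}

The sequence $b$ is the defect in \eqref{eq:rescaled}. For a trajectory it
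is supported at the initial indices. Thus $y_j$ grows with exponent at most
$\beta/3+C_0\nu$, which is the content of Theorem~\ref{thm:upper}.

\section{Discussion}

The improvement from $\mu$ to $\sqrt{\mu L}$ requires the perturbations to
come from one objective. Suppose instead that the Hessians at the $N$ steps
can be chosen independently, as in the drift model. On $\C=\R^2$, use the
matrix $(1-\nu)I+\nu F_j$ in place of $\sigma$ at step $j$, where $F_j$ is a
reflection taking $x_j$ to $\mathrm ix_j$. The corresponding Hessians have
spectrum in $[\mu,L]$ and lie within $\delta$ of $(\mu+\delta)I$. Every
method returns $P_N(1-\nu+\mathrm i\nu)x_0$. By \eqref{eq:ellipse} with
$\tau=1$, every Chebyshev-exact family then diverges for $\delta\ge5\mu$.
The drift model therefore cannot detect the difference between
Theorems~\ref{thm:upper} and~\ref{thm:parity}.

Corollary~\ref{cor:tol} determines the order of the optimal tolerance, but
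not its constant. We do not know whether the power $2/3$ in
Theorem~\ref{thm:upper} is optimal for $\mu\ll\delta\ll\sqrt{\mu L}$, or
whether the bound $O(\mu)$ extends to noncentered two-step recurrences. The
functions behind Theorem~\ref{thm:lower} depend on the method, and their
dimension grows with $N$. Whether a fixed dimension suffices, as it does in
Theorem~\ref{thm:parity}, is open.

\appendix

\section{Normal form and interpolation}\label{app:fields}

\begin{proof}[Proof of Lemma~\ref{lem:normal}]
We have $\sigma=\nabla\Sigma$ with $\Sigma=\frac{z_0}2|x|^2-\frac2\Delta f$,
and
\[
 \tfrac12|x|^2-\Sigma=\tfrac2\Delta\bigl(f-\tfrac\mu2|x|^2\bigr),\qquad
 \tfrac12|x|^2+\Sigma=\tfrac2\Delta\bigl(\tfrac L2|x|^2-f\bigr).
\]
Both functions are convex exactly when $\sigma$ is $1$-Lipschitz. With
$Z=z(H)$ one has $\sigma(x)-Zx=-\frac2\Delta(\nabla f(x)-Hx)$, which gives
the first claim. For \eqref{eq:normal}, insert
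$\nabla f(x_i)=\frac\Delta2(z_0x_i-\sigma(x_i))$ into \eqref{eq:method} and
eliminate the $x_i$ by induction. The choice $\sigma(x)=zx$ gives the
identity for $P_j$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:interp}]
(i) By Rockafellar's theorem \cite[Theorem~24.8]{Rock}, there is a closed
proper convex function $\chi$ with
$\frac12(x-w)\in\partial\chi(\frac12(x+w))$ for $(x,w)\in\mathcal X$. This
means $\operatorname{prox}_\chi(x)=\frac12(x+w)$. The proximal map is a
firmly nonexpansive gradient field \cite{Moreau}, so
$2\operatorname{prox}_\chi-I$ is a $1$-Lipschitz gradient field. It takes
$x$ to $w$. Put $\sigma=Z+\nu(2\operatorname{prox}_\chi-I)$.

(ii) The function $F=\psi+\frac K2|x|^2$ is convex with a $2K$-Lipschitz
gradient. Hence
$F(x)\ge F(x')+\ip{\nabla F(x')}{x-x'}+\frac1{4K}|\nabla F(x)-\nabla F(x')|^2$.
Expansion gives one of the two inequalities, and exchanging $x$ and $x'$
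gives the other.
\end{proof}

\section{Elimination and the hard trajectory}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:elim}]
\emph{The factorization.} Let $m^{(k)}$ be a circulation on $\{i\le k\}$,
starting from $m^{(N-1)}=m$. Put
\[
 D_k=\sum_{i<k}m^{(k)}_{ik}=\sum_{j<k}m^{(k)}_{kj},\qquad
 A_k(i)=m^{(k)}_{ik}/D_k,\qquad B_k(j)=m^{(k)}_{kj}/D_k .
\]
If $D_k=0$, let both vectors be the point mass at $*$. For distinct $i,j<k$
define
\begin{equation}\label{eq:schur}
 m^{(k-1)}_{ij}=m^{(k)}_{ij}+D_kA_k(i)B_k(j).
\end{equation}
The total weights entering and leaving a node $i<k$ both decrease by
$D_kA_k(i)B_k(i)$, so $m^{(k-1)}$ is a circulation. The terms of
$\mathcal Q_{m^{(k)}}$ that involve $k$ sum to
\begin{multline*}
 D_k\ip{u_k}{v_k-B_kv}+D_k\sum_iA_k(i)\ip{u_i}{v_i-v_k}\\
 =D_k\ip{u_k-A_ku}{v_k-B_kv}+D_k\sum_{i,j}A_k(i)B_k(j)\ip{u_i}{v_i-v_j}.
\end{multline*}
Thus $\mathcal Q_{m^{(k)}}=\mathcal Q_{m^{(k-1)}}+D_k\ip{u_k-A_ku}{v_k-B_kv}$,
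and iteration gives \eqref{eq:factor}. Since $m^{(k)}$ is a circulation,
\[
 E_k=\mathcal Q_{m^{(k)}}(\xi,\xi)
 =\frac12\sum_{i\ne j}m^{(k)}_{ij}(\xi_i-\xi_j)^2\ge0 .
\]

\emph{Two consequences of \eqref{eq:schur}.} We have
$2n_k=\sqrt{D_k}\sum_{i,j}A_k(i)B_k(j)(\xi_i-\xi_j)$. Jensen's inequality
gives
\begin{equation}\label{eq:jensen}
 n_k^2\le E_{k-1}/2 .
\end{equation}
In particular $n_0=0$. For $k\ge1$ put $A=A_k(k-1)$ and $B=B_k(k-1)$. In
$m^{(k-1)}$, the weight leaving $k-1$ is at least $D_kA(1-B)$, and the
weight entering it is at least $D_kB(1-A)$. Both weights equal $D_{k-1}$.
Hence
\begin{equation}\label{eq:pivot}
 D_k(A-B)^2\le D_k|A-B|\le D_{k-1}.
\end{equation}

\emph{The asymmetry.} Let $\xi'$ agree with $\xi$, except that
$\xi'_{k-1}=B_{k-1}\xi$. Then $E_{k-1}(\xi')=E_{k-2}(\xi)$, and
\eqref{eq:jensen} gives $|n_k(\xi')|\le\sqrt{E_{k-2}/2}$. By
\eqref{eq:pivot},
\[
 |n_k(\xi)-n_k(\xi')|
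 =\tfrac12\sqrt{D_k}\,|A-B|\,|\xi_{k-1}-B_{k-1}\xi|
 \le\tfrac12|a_{k-1}+n_{k-1}| .
\]
Bounding $n_{k-1}$ by \eqref{eq:jensen} proves \eqref{eq:skew}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:traj}]
\emph{The tails.} The first claim holds for $k=0$. Suppose that it holds for
all $i<k$, and let $l\ge k$. The entry $(Jx_i)[l]$ uses only coordinates of
index at least $l-1\ge i$, so it equals $\frac12(t+t^{-1})\xi_it^l$. For
$l=N$ this uses the last diagonal entry of $J$. Therefore
$(Zx_i+\nu w_i)[l]=z_t\xi_it^l$, and the polynomial identity in
\eqref{eq:normal} gives $x_k[l]=\xi_kt^l$. In particular,
\[
 u_k[l]=(1-\omega)\xi_kt^l,\qquad v_k[l]=(1+\omega)\xi_kt^l\qquad(l>k).
\]

\emph{The form.} Consider the contribution of coordinate $l$ to the $k$th
term of \eqref{eq:factor}. For $l\le k$, the definition of $w_k$ makes both
factors equal to $(x_k-\frac12A_ku-\frac12B_kv)[l]$. The contribution is
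then nonnegative, and for $l=k$ it equals $t^{2k}(a_k+\omega n_k)^2$. For
$l>k$ it equals $(1-\omega^2)t^{2l}(a_k^2-n_k^2)$. For fixed $l$, these last
terms sum over $k<l$ to
$(1-\omega^2)t^{2l}E_{l-1}\ge-\omega^2t^{2l}E_{l-1}$. With
$\|a\|_t^2=\sum_{k=0}^{N-1}t^{2k}a_k^2$, we obtain
\[
 \mathcal Q_m(u,v)\ge\|a+\omega n\|_t^2-\omega^2t^2\|\sqrt E\|_t^2 .
\]
Since $E_k\le\sum_{i\le k}a_i^2$, we have
$\|\sqrt E\|_t\le\|a\|_t/\sqrt{1-t^2}$. By \eqref{eq:skew} and
$t\le\frac12$,
\[
 \|n\|_t\le\frac t2\|a\|_t+\frac{3t^2}{2\sqrt2}\|\sqrt E\|_t
 \le\frac t2(1+3t)\|a\|_t=\frac{\|a\|_t}{3\omega}.
\]
Thus $\|a+\omega n\|_t\ge\frac23\|a\|_t$. Also
$\omega t\|\sqrt E\|_t\le\frac23\|a\|_t$, because
$(1+3t)\sqrt{1-t^2}\ge1$. Hence $\mathcal Q_m(u,v)\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:growth}]
For the trajectory of an averaging rule and a permutation $\pi$ of
$\mathcal I$, put $\Gamma_\pi=\sum_i\ip{u_i}{v_i-v_{\pi(i)}}$. The rules
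form a compact set, and the trajectory depends continuously on the rule. The
convex hull $\mathcal K$ of the vectors $(\Gamma_\pi)_\pi$ is therefore
compact.

Suppose that $\mathcal K$ misses the nonnegative orthant. Strict separation
gives weights $m_\pi\ge0$ with $\sum_\pi m_\pi\Gamma_\pi<0$ for every rule.
This sum is $\mathcal Q_m(u,v)$ for the circulation
$m_{ij}=\sum_{\pi(i)=j}m_\pi$, which contradicts
Proposition~\ref{prop:traj}.

Hence some convex combination of finitely many of these vectors, with
weights $\theta_s$, is nonnegative. Multiply the corresponding trajectories
by $\sqrt{\theta_s}$ and take their orthogonal direct sum, with $Z$ acting
on each summand. The resulting vectors satisfy
$x_k=c_kx_0+\sum_ic_{ki}(Zx_i+\nu w_i)$, and all their $\Gamma_\pi$ are
nonnegative. So the pairs $(u_i,v_i)$, $i\in\mathcal I$, form a cyclically
monotone set. By Lemmas~\ref{lem:interp}(i) and~\ref{lem:normal}, $(x_k)$ is
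the trajectory of the method on a function in $\F_\delta$ with minimizer
$0$. It has $|x_0|^2\le(1-t^2)^{-1}$ and $|x_N|\ge t^N|\xi_N|$, which proves
\eqref{eq:growth}.

By \eqref{eq:normal}, $\deg P_N\le N$, and the coefficient of $z^N$ is
$(\Delta/2)^N\prod_jh_{j+1,j}$. Since $tz_t\to\frac12+\frac\nu6$ as
$t\downarrow0$, the limit of \eqref{eq:growth} is \eqref{eq:steps}.
\end{proof}

\section{The function of four variables}\label{app:parity}

\begin{proof}[Proof of Proposition~\ref{prop:complex}]
Put $\tau=\sqrt2-1$ and $K=\mathrm iR$. As a map of $\R^4$, $K$ is skew and
orthogonal, and it exchanges the two planes of $X$. For $x,x'\in X$ we have
$|\ip x{Kx'}|\le\frac12|x-x'|^2$. Indeed, the left side vanishes if the
points lie in the same plane, and otherwise $|x-x'|^2=|x|^2+|x'|^2$.

Take finitely many $x_i\in X$, and put $u_i=x_i-\tau Kx_i$ and
$v_i=x_i+\tau Kx_i$. Then
$\ip{u_i}{v_j}=(1-\tau^2)\ip{x_i}{x_j}+2\tau\ip{x_i}{Kx_j}$. Since
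$1-\tau^2=2\tau$,
\[
 \sum_i\ip{u_i}{v_i-v_{\pi(i)}}
 =2\tau\sum_i\Bigl[\tfrac12|x_i-x_{\pi(i)}|^2-\ip{x_i}{Kx_{\pi(i)}}\Bigr]\ge0 .
\]
Lemma~\ref{lem:interp}(i), with $w=\tau Kx$ and $Z=(1-\nu)R$, gives
$\sigma$.

Suppose that $x_i=P_i(\zeta R)x_0\in X$ for $i<j$. Then \eqref{eq:normal}
gives $x_j=P_j(\zeta R)x_0$. By parity and $R^2=I$, this point is
$P_j(\zeta)R^jx_0\in X$, which closes the induction.
\end{proof}

\section{The alternating method and the weighted estimate}\label{app:alt}

\begin{proof}[Proof of Lemma~\ref{lem:alt}]
Since $\rho+\rho^{-1}=2z_0$, operation (ii) reads
\[
 (\oT y)_j=\rho^{-j}\Bigl(z_0\hat x_j-\frac2\Delta\hat g_j\Bigr)\qquad(j\ge0).
\]
For $j\ge2$, operation (i) says that $(\oC y)_j=\ell_jx_j$ and that $\oC$
takes the sequence $(\rho^{-i}\hat g_i)$ to $\ell_j\nabla f(x_j)$ at index
$j$. This gives \eqref{eq:rescaled}. Its left side is
\[
 y_{j+1}+\tfrac12(-1)^j(y_j+y_{j-2})+\tfrac12(y_{j-1}-y_{j-3}),
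\]
and its right side has norm at most $|(\oC y)_j|$. Hence
$|y_{j+1}|\le6\max_{-1\le i\le j}|y_i|$. For $j=0,1$ the same bound follows
from $|(\oT y)_j|\le|y_j|$. As $y_{-1}=\rho x_0$ and $y_0=x_0$, we get
$|y_j|\le6^j|x_0|$.

The output equals
\begin{equation}\label{eq:output}
 \frac{\epsN}2\Bigl(y_N+\rho y_{N-1}-(1-\rho^2)\sum_{i=0}^{N-2}\rho^{N-2-i}y_i\Bigr).
\end{equation}
The moduli of the coefficients in the parenthesis sum to at most $4$, which
gives the bound on the output.

On a quadratic, induction gives $\hat g_j=\nabla f(\hat x_j)$. So
$y_{j+1}=2Zy_j-y_{j-1}$ with $Z=z(H)$, and
$y_j=(U_j(Z)-\rho U_{j-1}(Z))x_0$, where $U_j$ are the Chebyshev polynomials
of the second kind. Thus $\sum_{i=0}^j\rho^{j-i}y_i=U_j(Z)x_0$. The
parenthesis in \eqref{eq:output} is $(U_N-U_{N-2})(Z)x_0=2T_N(Z)x_0$.
\end{proof}

In the rest of this appendix $0<\gamma\le2$, and the constants in
$\lesssim$, $\asymp$ and $O(\cdot)$ are absolute. A symmetric matrix $Z$
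with $\|Z\|\le1$ acts on $\mathcal H_\gamma$ term by term. The operator
$\oV=e^\gamma\oS$ is orthogonal. Put
\[
 \oc=\tfrac12(\oV^{-1}+\oV),\qquad \os=\tfrac12(\oV^{-1}-\oV).
\]
These operators commute with each other and with $Z$, and they anticommute
with $\Theta$. The first is symmetric, the second is skew, and
\[
 \oT=\cosh\gamma\,\oc+\sinh\gamma\,\os,\qquad
 \oD=\sinh\gamma\,\oc+\cosh\gamma\,\os,\qquad
 \oc^2-\os^2=\oT^2-\oD^2=I .
\]

\begin{lemma}[Operator bounds]\label{lem:ops}
For every $a\in\mathcal H_\gamma$:
\begin{enumerate}
\item $\|\oD a\|^2=\|\os a\|^2+\sinh^2\gamma\,\|a\|^2$ and
$\|a\|^2-\|\oT a\|^2=\|\os a\|^2-\sinh^2\gamma\,\|a\|^2$;
\item $\ip{(\oT-Z)a}{\os a}=\sinh\gamma\,\|\os a\|^2$ and
$\gamma\|\oD a\|\lesssim\|(\oT-Z)a\|$;
\item $\|\oC a\|\asymp\|a\|$ and $\|\oD\oC a\|\asymp\|\oD a\|$;
\item $\|(\oC^*\oC-2)a\|+\|(e^{-2\gamma}\oc\,\oC^*\Theta\oC-2)a\|
\lesssim\|\oD a\|$.
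\end{enumerate}
\end{lemma}

\begin{proof}
A symmetric operator $Y$ that commutes with $\os$ has $\ip{Ya}{\os a}=0$.
Together with $\|\oc a\|^2+\|\os a\|^2=\|a\|^2$, this gives (i) and the
identity in (ii). The generating function of the Chebyshev polynomials gives
\[
 \oD=\Bigl(I+2\sum_{n\ge1}T_n(Z)\oS^n\Bigr)(\oT-Z).
\]
The first factor has norm at most
$1+2\sum_{n\ge1}e^{-\gamma n}=\coth(\gamma/2)$, which completes (ii).

For (iii), $(\Theta\oS)^2=-\oS^2$, so $\oC=2+\Theta\oS+(\Theta\oS)^2$. The
roots of $2+t+t^2$ have modulus $\sqrt2$, and $\|\Theta\oS\|\le1$. Hence
$\|\oC\|\le4$ and $\|\oC^{-1}\|\le(\sqrt2-1)^{-2}$. Moreover
$\|\oD a\|=\frac12e^\gamma\|(I-\oS^2)a\|$, and $\oS^2$ commutes with $\oC$.

For (iv), write $Y\equiv Y'$ if $\|(Y-Y')a\|\lesssim\|\oD a\|$ for all $a$.
By (i), $\os\equiv0$ and $\gamma I\equiv0$. The relation is preserved under
left and right multiplication by $\oV^{\pm1}$ and $\Theta$, since these
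operators are orthogonal and commute or anticommute with $\oD$. Hence
$\oS\equiv\oS^*\equiv\oc$ and $\oc^2\equiv I$. It follows that
$\oC\equiv I+\Theta\oc$ and $\oC^*\equiv I+\oc\Theta$. Using
$\Theta\oc=-\oc\Theta$, we find
\[
 \oC^*\oC\equiv I+\oc^2\equiv2,\qquad
 \oC^*\Theta\oC\equiv\Theta(I-\oc^2)+2\oc\equiv2\oc .
\]
Multiplying the last relation by $e^{-2\gamma}\oc$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:estimate}]
The bound $\gamma\|y\|\le\|\oD y\|$ follows from Lemma~\ref{lem:ops}(i). Let
$Z$ be as in the definition of $\mathcal S_\nu$, and put
\[
 M=\|\oD y\|,\qquad r=\nu M+\|b\|,\qquad
 p=(\oT-Z)y,\qquad \phi=g-Zq=\oC p+b .
\]
We show that $(\gamma-\beta/3)M^2\lesssim rM$, which is the claim.

\emph{The linear residual.} Since $\beta\le3\gamma\le6$ and
$\gamma\|y\|\le M$, Lemma~\ref{lem:ops}(iii) gives
\begin{equation}\label{eq:increments}
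 \|(I-e^{2\beta}\oS^2)q\|\lesssim M .
\end{equation}
We have $\phi_j=\ell_j(\sigma-Z)(q_j/\ell_j)$, and $\sigma-Z$ is
$\nu$-Lipschitz. Therefore $|\phi_j|\le\nu|q_j|$ and
$|\phi_j-e^{2\beta}\phi_{j-2}|\le\nu|q_j-e^{2\beta}q_{j-2}|$. It follows
that $\|\oD\phi\|\lesssim\nu M+\beta\nu\|q\|\lesssim\nu M$, and so
$\|\oD p\|\lesssim r$. Apply Lemma~\ref{lem:ops}(ii) to $a=\oD y$, and
Lemma~\ref{lem:ops}(i) to $p$ and to $\oD y$. The result is
\begin{equation}\label{eq:small}
 \|\oD p\|+\gamma\|p\|+\gamma\|\oD^2y\|+\gamma^2M\lesssim r .
\end{equation}

\emph{An alternating form.} Put
$\Omega=\ip{\Theta g}{\oS^2q}-\ip{\Theta\oS^2g}{q}$. The part $Zq$ of $g$
contributes nothing, because $\Theta Z$ is symmetric and commutes with
$\oS^2$. The operator $\oS^2-(\oS^*)^2=-4e^{-2\gamma}\oc\os$ commutes with
$\oC$. Hence
\[
 \Omega=-4e^{-2\gamma}\ip{\Theta(\oC p+b)}{\oC\oc\os y}
 =-4\ip{e^{-2\gamma}\oc\,\oC^*\Theta\oC p}{\os y}+O(rM).
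\]
By Lemma~\ref{lem:ops}(iv) and \eqref{eq:small}, this equals
$-8\ip p{\os y}+O(rM)$. Lemma~\ref{lem:ops}(ii) then gives
\begin{equation}\label{eq:omega}
 \Omega=-8\sinh\gamma\,\|\os y\|^2+O(rM).
\end{equation}

\emph{The slack in nonexpansiveness.} Put $\Lambda=\|q\|^2-\|g\|^2\ge0$ and
$\oE=\oC^*\oC-2$. Replacing $g$ by $\oC\oT y$ changes $\Lambda$ by
$O(\|b\|\,\|y\|)=O(rM/\gamma)$. The operator $\oE$ is symmetric and commutes
with $Z$, so
\[
 \|\oC y\|^2-\|\oC\oT y\|^2=2\bigl(\|y\|^2-\|\oT y\|^2\bigr)
 +\ip{\oE y}{(I-Z^2)y}-\ip{\oE(\oT+Z)y}{p}.
\]
By Lemma~\ref{lem:ops}(iv), the vectors $\oE y$ and $\oE(\oT+Z)y$ have norm
$O(M)$. By \eqref{eq:small}, the vectors $p$ and
$(I-Z^2)y=(\oT+Z)p-\oD^2y$ have norm $O(r/\gamma)$. Lemma~\ref{lem:ops}(i)
now gives
\begin{equation}\label{eq:lambda}
 \Lambda=2\bigl(\|\os y\|^2-\sinh^2\gamma\,\|y\|^2\bigr)+O(rM/\gamma).
\end{equation}

\emph{The potential.} Write $\sigma=\nabla\Sigma$ with $\Sigma(0)=0$, and
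put $d(x)=\Sigma(x)-\frac12\ip{\sigma(x)}x$. Apply
Lemma~\ref{lem:interp}(ii) to $\Sigma$ at the points $x,0$, and to
$\Sigma-\frac12\ip{Z\cdot}{\cdot}$ at the points $x,x'$. This gives
\begin{gather*}
 |d(x)|\le\tfrac14\bigl(|x|^2-|\sigma(x)|^2\bigr),\\
 \bigl|d(x)-d(x')+\tfrac12\ip{\sigma(x)}{x'}-\tfrac12\ip{\sigma(x')}{x}\bigr|
 \le\tfrac\nu4|x-x'|^2 .
\end{gather*}
Put $d_j=\ell_j^2\,d(q_j/\ell_j)$. The first inequality gives
$\sum_je^{-2\gamma j}|d_j|\le\Lambda/4$. Take the second at $x=q_j/\ell_j$,
$x'=q_{j-2}/\ell_{j-2}$, and multiply it by $\ell_j\ell_{j-2}$:
\[
 \bigl|e^{-2\beta}d_j-e^{2\beta}d_{j-2}
 +\tfrac12\ip{g_j}{q_{j-2}}-\tfrac12\ip{g_{j-2}}{q_j}\bigr|
 \le\tfrac\nu4e^{-2\beta}|q_j-e^{2\beta}q_{j-2}|^2 .
\]
Sum the expression inside the modulus with the weights
$(-1)^je^{-2\gamma j}$. The sum is
\[
 2e^{-2\gamma}\sinh(2\gamma-2\beta)\sum_j(-1)^je^{-2\gamma j}d_j+\tfrac12\Omega .
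\]
With \eqref{eq:increments}, we obtain
\begin{equation}\label{eq:potential}
 |\Omega|\le\sinh(2|\gamma-\beta|)\,\Lambda+O(\nu M^2).
\end{equation}

\emph{Conclusion.} Since $\beta\le3\gamma$, we have
$|\gamma-\beta|\le\gamma+\beta/3\le2\gamma$. The coefficient of $\Lambda$ in
\eqref{eq:potential} is thus at most $2(\gamma+\beta/3)+O(\gamma^2)$. Insert
\eqref{eq:omega} and \eqref{eq:lambda}, and use $\gamma^2M^2\lesssim rM$
from \eqref{eq:small}:
\[
 8\gamma\|\os y\|^2
 \le4\Bigl(\gamma+\frac\beta3\Bigr)
 \bigl(\|\os y\|^2-\sinh^2\gamma\,\|y\|^2\bigr)+O(rM).
\]
Rearranging,
\[
 \Bigl(\gamma-\frac\beta3\Bigr)\|\os y\|^2
 +\Bigl(\gamma+\frac\beta3\Bigr)\sinh^2\gamma\,\|y\|^2\lesssim rM .
\]
By Lemma~\ref{lem:ops}(i), the left side is at least $(\gamma-\beta/3)M^2$.
\end{proof}

\section{Proofs of the main theorems}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The leading coefficient of $\epsN T_N$ is $2^{N-1}\epsN$. A Chebyshev-exact
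method therefore has $\prod_jh_{j+1,j}=\frac12(4/\Delta)^N\epsN$, and the
first inequality follows from \eqref{eq:steps}.

For a rate-optimal family, with terminal polynomials $P_N$, put
\[
 F_N(w)=\frac{w^NP_N\bigl(\frac12(w+w^{-1})\bigr)}{W_0(\M_N)}.
\]
Since $W_0(\M_N)=\max_{[-1,1]}|P_N|$, this polynomial is bounded by one on
the unit disc. Also $F_N(\rho)=\rho^N/W_0(\M_N)=e^{-o(N)}$.

For small $t$, define $w_t\in(0,1)$ by $z_t=\frac12(w_t+w_t^{-1})$. By
\eqref{eq:zt}, $t/w_t\to1+\nu/3$ as $t\downarrow0$. Fix a small $s>0$. The
set $\{w_t:s\le t\le2s\}$ is a nondegenerate interval in $(0,\rho)$. It has
positive harmonic measure at $\rho$ relative to its complement in the disc,
so the two-constants theorem gives
$\max_{s\le t\le2s}|F_N(w_t)|=e^{-o(N)}$. By \eqref{eq:growth},
\[
 \liminf_{N\to\infty}W_\delta(\M_N)^{1/N}\ge\rho\min_{s\le t\le2s}\frac t{w_t}.
\]
Letting $s\downarrow0$ proves the second inequality. For $\delta=\Delta/2$
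the bound is $4\rho/3$, which exceeds one exactly when $L>49\mu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix $f\in\F_\delta$ and $x_0$, let $(y_j)$ be as in Lemma~\ref{lem:alt}, and
put $\gamma_0=\beta/3+C_0\nu+1/N$. We claim that
\begin{equation}\label{eq:claim}
 |y_j|\lesssim N^2e^{\gamma_0j}|x_0|\qquad(j\ge0).
\end{equation}
If $\gamma_0\ge2$, this follows from $6<e^2$. Otherwise put
$t_n(\gamma)=\sum_{j\ge n}e^{-2\gamma j}|y_j|^2$, and suppose that
$t_0(\gamma)<\infty$ for some $\gamma\in[\gamma_0,2]$.

For even $n\ge0$, apply Proposition~\ref{prop:estimate} to the sequence that
equals $y_{n+j}$ for $j\ge0$ and vanishes for $j<0$, with the scales
$\ell_{n+j}$. By \eqref{eq:rescaled}, its defect is supported on
$-1\le j\le2$, where its entries are $O(\max_{0\le i\le3}|y_{n+i}|)$. Both
$\gamma$ and $\gamma-\beta/3-C_0\nu$ are at least $1/N$. Hence
\begin{equation}\label{eq:tails}
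 t_n(\gamma)\le K\bigl(t_n(\gamma)-t_{n+4}(\gamma)\bigr),
\end{equation}
where $K\ge1$ is an absolute constant times $N^4$. Thus
$t_{4i}(\gamma)\le e^{-i/K}t_0(\gamma)$, and $t_0(\gamma')<\infty$ for all
$\gamma'\ge\gamma-1/(16K)$. Since $t_0(2)<\infty$, finitely many such steps
give $t_0(\gamma_0)<\infty$. Now \eqref{eq:tails} with $n=0$ gives
$t_0(\gamma_0)\lesssim N^4|x_0|^2$, which proves \eqref{eq:claim}.

By Lemma~\ref{lem:alt}, the output has norm
$O(N^2\epsN e^{N\beta/3}e^{C_0\nu N}|x_0|)$. It remains to use
$e^{N\beta}\le2/\epsN$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:parity}]
Write $\zeta=1-\nu+\mathrm i\tau\nu$ as $\cosh(\eta+\mathrm i\theta)$ with
$\eta\ge0$. Then $|T_N(\zeta)|\ge\sinh N\eta\ge T_N(\cosh\eta)-1$. Moreover
$2\cosh\eta=|\zeta-1|+|\zeta+1|\ge\nu\sqrt{1+\tau^2}+2-\nu$. Hence
\begin{equation}\label{eq:ellipse}
 |T_N(1-\nu+\mathrm i\tau\nu)|
 \ge T_N\Bigl(1+\frac{\sqrt{1+\tau^2}-1}2\,\nu\Bigr)-1 .
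\end{equation}
For $\tau=\sqrt2-1$ one has $1+\tau^2=4-2\sqrt2>(27/25)^2$, so the
coefficient of $\nu$ exceeds $1/25$. Proposition~\ref{prop:complex} gives
the lower bound.

For the classical iteration put $y_j=T_j(z_0)x_j$ and
$\phi_j=T_j(z_0)(\sigma-Z)(x_j)$, so that $|\phi_j|\le\nu|y_j|$. The
iteration reads $y_1=Zy_0+\phi_0$, $y_{j+1}=2Zy_j-y_{j-1}+2\phi_j$, and its
solution is
\[
 y_j=T_j(Z)x_0+U_{j-1}(Z)\phi_0+2\sum_{i=1}^{j-1}U_{j-1-i}(Z)\phi_i .
\]
We have $\|T_j(Z)\|\le1$ and $\|U_j(Z)\|\le U_j(1)$. By induction,
$|y_j|/|x_0|$ is at most the scalar solution with $Z=1$, $y_0=1$ and
$\phi_j=\nu y_j$. That solution is $T_j(1+\nu)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tol}]
The inequality $(1+\frac{2\delta}{3\Delta})\rho>1$ is equivalent to
$\delta>3(\sqrt{\mu L}+\mu)$, so Theorem~\ref{thm:lower} gives the upper
bound. Next, $\epsN\le2\rho^N\le2\exp(-2N\sqrt{\mu/L})$ and $\Delta>L/2$. We
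may assume $C\ge1$ in Theorem~\ref{thm:upper} and take $c=1/(24C)$. For
$\delta\le c\sqrt{\mu L}$ we then have
$C\delta/\Delta\le\frac1{12}\sqrt{\mu/L}$, which gives the stated rate and
the lower bound. Finally $\epsN=1/T_N(1+2\mu/\Delta)$. The first bound of
Theorem~\ref{thm:parity} therefore tends to infinity for $\delta>25\mu$, and
the second tends to zero for $\delta<\mu$.
\end{proof}

\end{document}
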